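\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathrm E}
\newcommand{\dev}{\mathit{dev}}
\newcommand{\Eff}{\mathit{Eff}}
\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{The Worst-Case Effect of Higher-Order Unawareness\\ Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and R\^ego asked for conditions under which the higher levels of an
awareness hierarchy can be ignored. We show that no algorithm can draw this
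line, even approximately, and even for strict equilibria of finite two-player
games in which fully aware players share a prior. From a Turing machine we
construct a game, a strict equilibrium, and a tolerance $\eta>0$. If the machine
runs forever, the worst-case effect of $k$th-order unawareness on the
equilibrium decreases exponentially in $k$. If it halts, unawareness of
arbitrarily small probability and arbitrarily high order overturns the
equilibrium, even if players optimize only to within $\eta$. Our games have
payoff ties, but for approximate equilibria the dichotomy survives all
sufficiently small changes in payoffs. It follows that there is no computable
bound on the size of the model needed to overturn an equilibrium, that
Kajii--Morris robustness has no sound and complete system of finite
certificates, and that an equilibrium can be robust on countable type spaces but
not on uncountable ones. The proof uses the theorem
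$\mathrm{TailoredMIP}^*=\mathrm{RE}$ of Bowen, Chapman, and Vidick.
\end{abstract}

{\bf keywords:} Awareness, Higher-Order Beliefs, Robustness, Computability.

\section{Introduction}

A modeler who writes down a standard game assumes that the players are aware of
all the moves, that they know this, that they know that they know it, and so on.
Halpern and R\^ego [2007] showed how to drop this assumption. In their
\emph{games with awareness}, each player has a view of the game, the players in
that view have views of their own, and so on. The resulting collection of views
can be very large. They closed by asking whether all of it is needed. It might
be, as in coordinated attack [Halpern and Moses 1990] and the electronic mail
game [Rubinstein 1989]. Or the effect of the $k$th level might decrease
exponentially in $k$, as in Weinstein and Yildiz [2007], so that a simpler
representation would do.

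Both things happen in small games. Suppose that $A$ and $B$ can each cooperate
or hedge. Cooperating pays 3 if the other player cooperates and 0 otherwise;
hedging pays 2. Mutual cooperation is a strict equilibrium. But a type of $A$
that is unaware that she can cooperate hedges. So does a type of $B$ that gives
this type probability $1/2$, and a type of $A$ that gives that type of $B$
probability $1/2$, and so on. Along a long chain of equally likely states,
unawareness is rare and remote, yet no one cooperates. Now let hedging pay 1. A
player is then forced to hedge only if she gives hedging probability more than
$2/3$. Each state in the chain must be less than half as likely as the one
before, so the effect dies out.

One would like a test that tells these cases apart in general. It would be
reasonable to settle for a rough test: one that may fail on borderline games,
and that ignores effects which vanish when players tolerate small losses. We
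show that there is no such test. No algorithm distinguishes two-player games in
which the effect of $k$th-order unawareness decreases at a \emph{given}
exponential rate from those in which it is at least $0.99$ for every $k$, even
when players tolerate a \emph{given} positive loss. This holds already when the
fully aware players agree with the modeler about the prior.

The obstacle is that a player can have many ``identities'' with the same
awareness level, a possibility that Halpern and R\^ego deliberately allow. We
design a game in which a deviation can spread only through a population of
identities whose beliefs about each other approximately solve a system of matrix
equations. Bowen, Chapman, and Vidick [2025] showed, in effect, that approximate
solvability of such systems is undecidable. Our main task is to extract matrices
from an arbitrary model, in which beliefs may be diffuse and strategies mixed,
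with an error that does not depend on the size of the model.

Section~\ref{sec:model} states the result and its consequences.
Section~\ref{sec:game} constructs the game, and Section~\ref{sec:why} explains
why the construction works. Related work is discussed in
Section~\ref{sec:related} and open problems in Section~\ref{sec:conc}. Proofs
are in the appendix.

\section{Modeling higher-order unawareness}\label{sec:model}

\subsection{Objective Games}

Let $\Gamma$ be a finite two-player simultaneous-move game, viewed as an
extensive game in the usual way. Recall that a game with awareness based on
$\Gamma$ is a triple $(\G,\Gamma^m,\mathcal F)$. Here $\G$ is a set of finite
\emph{augmented games}, which record the runs that each mover is aware of;
$\Gamma^m\in\G$ is the modeler's game; and $\mathcal F$ gives the game and
information set in which each mover believes herself to be. A
\emph{generalized Nash equilibrium} specifies a best response for each player in
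each game that she may believe she is playing. One always exists [Halpern and
R\^ego 2007, Corollary 3.1].

We call a game with awareness \emph{objective} if it satisfies two conditions.
\begin{itemize}
\item[O1.] In $\Gamma^m$, nature draws a pair $(t_1,t_2)$ of types from a prior
$P$ that gives each type positive probability. Then $\Gamma$ is played, with
each player observing only her own type.
\item[O2.] $\Gamma^m$ is the only game in $\G$ in which all runs of $\Gamma$
occur.
\end{itemize}
A type is \emph{normal} if it is aware of all runs. By Halpern and R\^ego's
conditions C1, C2, and C7, a normal type believes that the game is $\Gamma^m$
and knows her information set. Any other type believes in a smaller game, in
which no one is fully aware. Thus, the equilibrium conditions in games other
than $\Gamma^m$ do not involve the normal types.

Every type \emph{has order $0$}. A type \emph{has order $k+1$} if it is normal
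and all the types to which it gives positive probability have order $k$. A type
of order $k+1$ also has order $k$. The \emph{perturbation} of the model is the
probability that some player's type is not normal.

Fix a strict Nash equilibrium $a^*$ of $\Gamma$. For a strategy profile
$\sigma$, let $\dev_k(\sigma)$ be the probability that some player whose type
has order $k$ fails to play her part of $a^*$. An \emph{$\eta$-equilibrium} is
defined like a generalized Nash equilibrium, except that each normal type need
only get within $\eta$ of her best payoff, conditional on her type.

\begin{definition}
The \emph{effect of $k$th-order unawareness} on $a^*$ is
\[
\Eff_k(\epsilon,\eta)=\sup_{\Gamma^*}\ \inf_\sigma\ \dev_k(\sigma),
\]
where $\Gamma^*$ ranges over objective games based on $\Gamma$ with perturbation
at most $\epsilon$, and $\sigma$ ranges over the $\eta$-equilibria of
$\Gamma^*$.
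\end{definition}

Our upper bound holds in a larger class of models. An \emph{environment} for
$\Gamma$ has countable sets of types, a common prior with positive marginals,
and a designated set of normal types, which have the actions and payoffs of
$\Gamma$. Every other type chooses from a nonempty compact convex set of mixed
actions, and has arbitrary bounded payoffs, which may depend on both types.
Orders and perturbation are defined as before.

Fixing the equilibrium behavior of the unaware types turns an objective game
into an environment, and each equilibrium of this environment gives a
generalized Nash equilibrium. If instead no type's choice is restricted, we get
an \emph{elaboration} in the sense of Kajii and Morris [1997]. They call $a^*$
\emph{robust} if, for each $\beta>0$, every elaboration with sufficiently small
perturbation has an equilibrium with $\dev_0\le\beta$.

\subsection{The Main Result}

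\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine $M$, outputs a finite
two-player game $\Gamma_M$ with rational payoffs in $[-1,1]$, a strict Nash
equilibrium $a^*$, and rationals $\eta>0$, $c\ge1$, and $\theta\in(0,1)$ such
that the following hold.
\begin{itemize}
\item[(a)] If $M$ does not halt, then every environment for $\Gamma_M$ with
perturbation at most $\epsilon$ has an equilibrium $\sigma$ such that
$\dev_k(\sigma)\le c\,\theta^k\epsilon$ for all $k\ge0$. In particular,
$\Eff_k(\epsilon,0)\le c\,\theta^k\epsilon$.
\item[(b)] If $M$ halts, then for all $k\ge1$ and $\epsilon>0$ there is a finite
objective game based on $\Gamma_M$ in which both players have order $k$ with
probability at least $1-\epsilon$, and in every $\eta$-equilibrium each type
plays her part of $a^*$ with probability at most $0.01$. There is also a finite
elaboration with these properties. In particular,
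$\Eff_k(\epsilon,\eta)\ge0.99$ for all $k\ge0$ and $\epsilon>0$.
\end{itemize}
\end{theorem}

Because the two cases are separated by a positive tolerance, the dichotomy does
not depend on the exact payoffs.

\begin{corollary}\label{cor:approx}
Fix $k\ge0$. No algorithm, given a two-player game with rational payoffs, a
strict equilibrium, and rationals $\epsilon,\eta>0$, computes
$\Eff_k(\epsilon,\eta)$ to within $0.48$. The same is true of
$\Eff_k(\epsilon,0)$. Moreover, in the notation of Theorem~\ref{thm:main}, every
game whose payoffs are within $\eta/4$ of those of $\Gamma_M$ has
$\Eff_k(\epsilon,\eta/2)\le c\,\theta^k\epsilon$ if $M$ does not halt, and
$\Eff_k(\epsilon,\eta/2)\ge0.99$ if it does.
\end{corollary}

A modeler also cannot confine herself to small representations.

\begin{corollary}\label{cor:size}
Say that an objective game \emph{overturns} $a^*$ if $\dev_0>1/2$ in all of its
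generalized Nash equilibria. There is no computable function $b$ such that,
whenever some objective game with perturbation at most $\epsilon$ overturns
$a^*$, one such game has at most $b(\Gamma,a^*,\epsilon)$ histories in total.
\end{corollary}

Robustness is usually proved by exhibiting a finite certificate, such as a
potential function. No sound, mechanically checkable system of certificates can
cover all robust equilibria.

\begin{corollary}\label{cor:re}
The set of pairs $(\Gamma,a^*)$, where $\Gamma$ is a two-player game with
rational payoffs and $a^*$ is a robust strict equilibrium, is not recursively
enumerable. If ZFC is consistent, then for some such pair ZFC does not prove
that $a^*$ is robust.
\end{corollary}

Finally, there are effects that no finite or countable model can exhibit.

\begin{corollary}\label{cor:borel}
There is a finite two-player game with a robust strict equilibrium $a^*$ and the
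following property. For every $\epsilon>0$, there is an elaboration with
standard Borel type spaces, a common prior, finitely supported beliefs, and
perturbation at most $\epsilon$ that has measurable equilibria, all of which
give $a^*$ probability $0$.
\end{corollary}

\section{From machines to games}\label{sec:game}

\subsection{Systems of Relations}

A \emph{nonlocal game} has a finite set of inputs $q$, disjoint finite sets
$X_q$ of variables, and a rational distribution on pairs of inputs. The pairs in
its support are called \emph{edges}. For each edge $(q,q')$, certain pairs of
assignments $(b,b')\in\{\pm1\}^{X_q}\times\{\pm1\}^{X_{q'}}$ are
\emph{rejected}. A \emph{strategy} assigns to the variables self-adjoint unitary
matrices $Y_x$ of a common size, such that those for each $X_q$ commute. On the
edge $(q,q')$, the probability of $(b,b')$ is the normalized trace of
\begin{equation}\label{eq:proj}
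\prod_{x\in X_q}\frac{1+b_xY_x}{2}\ \prod_{y\in X_{q'}}\frac{1+b'_yY_y}{2}.
\end{equation}
We use the following part of the theorem $\mathrm{TailoredMIP}^*=\mathrm{RE}$.

\begin{theorem}[Bowen, Chapman, and Vidick 2025]\label{thm:bcv}
Given $M$, one can compute a nonlocal game with the following properties. If $M$
halts, there is a strategy that is never rejected, consists of signed
permutation matrices, and has $Y_xY_y=Y_yY_x$ whenever $x\in X_q$,
$y\in X_{q'}$, and $(q,q')$ is an edge. If $M$ does not halt, every strategy is
rejected with probability at least $1/2$.
\end{theorem}

It is convenient to restate this algebraically. A \emph{relation} over a finite
set $X$ is an integer combination $p=\sum_up_u\,u$ of words over $X$. Given
operators $U=(U_x)$, let $U_{x_1\cdots x_k}=U_{x_1}\cdots U_{x_k}$ and
$p(U)=\sum_up_uU_u$. A \emph{density operator} is a positive semidefinite
operator of trace 1, and $\|\cdot\|_\tr$ is the trace norm.

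\begin{lemma}\label{lem:rel}
Given $M$, one can compute a finite set $X$, a rational $\gamma>0$, and a finite
set $\R$ of relations, involving only words of even length and containing
$xx-1$ for each $x\in X$, such that the following hold.
\begin{itemize}
\item[(a)] If $M$ halts, there are symmetric signed permutation matrices $U_x$
with $p(U)=0$ for all $p\in\R$.
\item[(b)] If there are self-adjoint contractions $U_x$ and a density operator
$K$ on a finite-dimensional Hilbert space such that
$\|U_xKU_x-K\|_\tr\le\gamma$ and $\tr(p(U)Kp(U)^*)\le\gamma$ for all $x\in X$
and $p\in\R$, then $M$ halts.
\end{itemize}
\end{lemma}

\subsection{The Game}

Fix $X$, $\R$, and $\gamma$ as in Lemma~\ref{lem:rel}. Let $d\ge2$ bound the
lengths of the words in $\R$, and let $\rho=1/(100|X|)$. Throughout, the
constants in $O(\cdot)$ can be computed from $M$ and do not depend on the
parameters that we choose next.

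Let $n\ge2$ be an integer large enough for Proposition~\ref{prop:expand} below,
and let $\alpha=1/n$. Choose an even $L$ with $(1-\alpha^2)^{L/2}\le1/20$. Let
$J=4L+8d+6$ and $\delta=1/(1000nL)$.

Fix a set of $(|X|+1)^{2d}$ \emph{names}. A \emph{label} $\ell$ assigns a name
$\ell(u)$ and a sign $s_u(\ell)\in\{\pm1\}$ to each word $u$ of length at most
$d$, with sign $+1$ for the empty word, in such a way that
\begin{equation}\label{eq:cancel}
\sum_{u:\ \ell(u)=j}p_u\,s_u(\ell)=0
\qquad\text{for each $p\in\R$ and each name $j$.}
\end{equation}
The \emph{name of $\ell$} is the name that it assigns to the empty word.
Intuitively, a label describes one row of a solution: it says where the nonzero
entry of each $U_u$ lies, and what its sign is.

Let $X(\ell,\ell')$ be the set of $x\in X$ such that $\ell(x)$ is the name of
$\ell'$, $\ell'(x)$ is the name of $\ell$, and $s_x(\ell)=s_x(\ell')$. Let
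$\kappa_x(\ell,\ell')$ be $1/|X(\ell,\ell')|$ if $x\in X(\ell,\ell')$, and $0$
otherwise. Note that $\kappa_x$ is symmetric.

Each player has an \emph{idle} action, and $a^*$ is the profile where both are
idle. All other actions are \emph{active}. An active action $a$ consists of
\begin{itemize}
\item a \emph{color} in $\{0,1\}^n$;
\item a label; and
\item for each \emph{statistic} $\phi$ listed below, a \emph{forecast}
$a[\phi]\in\{0,\delta,2\delta,\ldots,1\}$.
\end{itemize}
The first $n$ statistics are called $\st{color}_1,\ldots,\st{color}_n$. The
\emph{face} of an active action is its label together with its forecasts of
these $n$ statistics.

A sequence of faces with labels $\ell_0,\ldots,\ell_k$, where $1\le k\le2d$,
\emph{spells} the word $x_1\cdots x_k$ if $x_j\in X(\ell_{j-1},\ell_j)$ for all
$j$. It is \emph{faulty} if it spells some word $u=x_1\cdots x_k$ for which one
of the following holds.
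\begin{itemize}
\item[F1.] $k\le d$, and either $\ell_0(u)$ is not the name of $\ell_k$ or
$s_u(\ell_0)\ne\prod_js_{x_j}(\ell_{j-1})$.
\item[F2.] $\ell_0$ and $\ell_k$ have the same name, and either
$\ell_0\ne\ell_k$ or the first and last faces differ by more than $2\delta$ in
some forecast.
\end{itemize}

A statistic is a function of the opponent's action $a'$ with values in $[0,1]$.
All statistics are $0$ if $a'$ is idle. If $a'$ has label $\ell'$ and face $e'$,
they are as follows.
\begin{itemize}
\item[S1.] $\st{color}_i$ is the $i$th bit of the color of $a'$.
\item[S2.] For each label $\ell$, $\st{first}_\ell$ is the indicator of
$\ell'=\ell$, and $\st{second}_\ell=a'[\st{first}_\ell]$.
\item[S3.] For each $\ell$ and $x$, $\st{kind}_{\ell,x}=\kappa_x(\ell,\ell')$.
\item[S4.] For each sequence $\vec e$ of between $1$ and $2d$ faces,
$\st{fault}_{\vec e}$ is $1$ if $\vec e\cdot e'$ is faulty. Otherwise it is
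$a'[\st{fault}_{\vec e\cdot e'}]$ if $\vec e$ has fewer than $2d$ faces, and $0$
if $\vec e$ has $2d$ faces.
\item[S5.] $\st{reach}_1$ is the indicator that $a'$ is certified. For
$1<j\le L$, $\st{reach}_j$ is $a'[\st{reach}_{j-1}]$ if $a'$ is valid, and $0$
otherwise.
\item[S6.] For $1\le j\le J$, $\st{near}_j$ is the indicator of
$a'\in H_{j-1}$.
\end{itemize}
Here an active action $a$ with label $\ell$ and face $e$ is \emph{valid} if
\[
a[\st{fault}_{(e)}]\le2d\delta
\quad\text{and}\quad
|a[\st{kind}_{\ell,x}]-\rho|\le\delta\ \text{ for all }x.
\]
It is \emph{certified} if it is valid and $a[\st{reach}_L]\ge1/5$. The set $H_0$
consists of the certified actions, and $H_j$ consists of $H_{j-1}$ together with
the active actions that have $a[\st{near}_j]\ge1/10$. There is no circularity:
the indices of the statistics determine the set of actions, and S1--S6 then
define functions on that set.

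It remains to give the payoffs. The \emph{score} of a label $\ell$ is
$\st{second}_\ell(a')$ for player 1 and $\st{first}_\ell(a')$ for player 2. Let
$\Phi$ be the set of statistics and let $\lambda=1/(20(|\Phi|+1))$. The idle
action pays $0$. An active action $a$ pays
\[
\mathbf 1[a'\in H_J]-\frac1{10}
+\lambda\Big(\text{score of the label of $a$}
-\sum_{\phi\in\Phi}(a[\phi]-\phi(a'))^2\Big).
\]
The last term has absolute value at most $1/20$, so $a^*$ is strict. A player's
color does not affect her own payoff. This completes the definition of
$\Gamma_M$. Let $\zeta=\lambda\delta^2/2$ and $\eta=(\zeta/5)^2$.

\begin{lemma}\label{lem:br}
Suppose that $a$ is within $\zeta$ of being a best response to some belief.
\begin{itemize}
\item[(a)] If $a$ is active, then $|a[\phi]-\E\phi|\le\delta$ for all $\phi$,
the expected score of its label is within $\delta$ of the maximum, and the
belief gives $H_J$ probability at least $1/25$.
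\item[(b)] If the belief gives $H_J$ probability at least $1/5$, then $a$ is
active.
\end{itemize}
\end{lemma}

\section{Contagion and expansion}\label{sec:why}

If $M$ halts, we arrange copies of a solution of $\R$ along a line, with unaware
types at the ends. Certified types make the types near them active. The correct
labels then spread through the active types. Types with correct labels are
valid, and so the next copy becomes certified. Every step has slack, so this
happens in all $\eta$-equilibria.

For the converse, fix an environment. A strategy profile $\sigma$ defines a
Markov chain whose \emph{vertices} are the pairs $(t,a)$ such that type $t$
plays $a$ with positive probability. From $(t,a)$, the chain moves to a type and
action of the opponent, drawn according to $t$'s belief. Since there is a common
prior, the chain is reversible with respect to the distribution $m$ of the type
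and action of a randomly chosen player. Let $V_0,V_1,\ldots$ be the stationary
chain, and let
\[
Bg(v)=\E[g(V_1)\mid V_0=v],\qquad \Delta_k(g)=|Bg(V_0)-Bg(V_k)|.
\]

We use the colors to tell types apart. A \emph{coloring} is a tuple
$\xi=(\xi_1,\ldots,\xi_n)$ of functions from types to $[0,1]$. Let
\[
Z_k=\max_i\Delta_k(\xi_i),\qquad \Sep(\xi)=\sum_{k=1}^{2d}\E Z_k.
\]
The number $\Sep(\xi)$ involves only types, so it does not depend on $\sigma$.

\begin{lemma}\label{lem:exist}
Some coloring $\xi$ maximizes $\Sep$. For this $\xi$, there is an equilibrium in
which each normal type $t$, when active, sets the $i$th bit of her color to $1$
with probability $\xi_i(t)$.
\end{lemma}

Fix this coloring and this equilibrium. Call a nonempty finite set $I$ of
vertices \emph{almost closed} if $\Pr(V_1\notin I\mid V_0\in I)\le\alpha$, and
write $\E_I$ for expectation conditional on $V_0\in I$. Within an almost closed
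set, beliefs that agree about $\xi$ usually agree about any other given
function.

\begin{lemma}\label{lem:sat}
If $I$ is almost closed, $g$ takes values in $[0,1]$ and vanishes outside $I$,
and $1\le k\le2d$, then $\E_I[(\Delta_k(g)-Z_k)_+]=O(\alpha)$.
\end{lemma}

Thus, although validity tests only one coloring, an almost closed set of valid
vertices of normal types yields operators that nearly satisfy $\R$ on all
suitably averaged functions. This is not yet enough for
Lemma~\ref{lem:rel}(b). The operators may be far from invertible, and we need a
density operator that they nearly preserve. The next lemma supplies one.

Let $A_x$, for $x\in X$, be self-adjoint Markov operators on a finite
probability space $I$. An \emph{$x_1\cdots x_k$-walk} is a random sequence
$v_0,\ldots,v_k$ in which $v_0$ is drawn from $I$ and $v_j$ is drawn from
$A_{x_j}(v_{j-1},\cdot)$. Let $\osc(h)$ be the sum, over $y\in X$, of
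$\E|h(v_0)-h(v_2)|$ for a $yy$-walk.

\begin{lemma}\label{lem:haar}
Let $s_x:I\to\{\pm1\}$ be such that multiplication by $s_x$ commutes with $A_x$,
and let $U_x=s_xA_x$. Suppose that $0<\beta\le1$ and that, for all
$g:I\to[-1,1]$, $x\in X$, and $p\in\R$,
\[
\osc(A_xg)\le\beta\quad\text{and}\quad\|p(U)A_xg\|_{L^1}\le\beta.
\]
Then there is a density operator $K$ on $L^2(I)$ with
$\|U_xKU_x-K\|_\tr=O(\beta^{1/4})$ and $\tr(p(U)Kp(U)^*)=O(\beta)$ for all $x$
and $p$. The constants do not depend on $I$.
\end{lemma}

\begin{proposition}\label{prop:expand}
One can compute $n$ from $M$ so that, if $M$ does not halt, then in every
environment no set of valid vertices of normal types is almost closed.
\end{proposition}

So if $M$ does not halt, a walk of length $L$ rarely stays among the valid
vertices of normal types. But a certified type believes, with substantial
probability, that the walk either does so or meets a type that is not normal.
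Hence a constant fraction of the certified types lie within $L$ steps of a type
that is not normal. Applying this argument at each order gives exponential
decay.

\section{Related Work}\label{sec:related}

Besides that of Halpern and R\^ego, three lines of work are close to ours.
\begin{itemize}
\item Kajii and Morris [1997], Ui [2001], and Morris and Ui [2005] give
sufficient conditions for versions of robustness, in terms of
$\mathbf p$-dominance and potentials. Oyama and Takahashi [2020] show that
monotone potential maximization is also necessary in generic binary-action
supermodular games. Corollary~\ref{cor:re} shows that no such characterization
by finite certificates extends to all two-player games. Haimanko and Kajii
[2016] weaken robustness by allowing approximate equilibria; the tolerance in
Theorem~\ref{thm:main}(b) shows that this does not remove the obstacle.
\item Gossner and Veiel [2026] show that, in every finite game, the hierarchies
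of interim rationalizable actions are generated by a finite automaton that can
be computed from the payoffs. This is consistent with our results.
Rationalizable actions depend only on a type's hierarchy of beliefs, whereas an
equilibrium can color two types with the same hierarchy differently. Bergemann,
Morris, and Veiel [2024] show that finite information structures are dense in a
strategic topology. Corollary~\ref{cor:size} shows that the finite models needed
for our problem have no computable size bound.
\item Theorem~\ref{thm:bcv} strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [Ji et
al.\ 2020]. Bowen, Chapman, Lubotzky, and Vidick [2024] use it to refute the
Aldous--Lyons conjecture, and Corollary~\ref{cor:borel} adapts their argument.
It is the source of undecidability here. What we add is its connection to
equilibrium behavior.
\end{itemize}

Several of our tools are also borrowed. The chain of types follows Rubinstein
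[1989]. Dekel, Fudenberg, and Morris [2006] use quadratic scores to elicit
iterated expectations. That the shape of the noise can determine which action
spreads is known from Frankel, Morris, and Pauzner [2003]. The proof of
Lemma~\ref{lem:rel} uses an inequality of Connes [1976] much as Vidick [2022]
does. Lemma~\ref{lem:haar} is in the spirit of Kun's [2016] decomposition of
graphs into expanders, but its proof is an approximate version of the classical
argument that Haar measure is unique.

\section{Conclusion}\label{sec:conc}

We have shown that no algorithm can estimate how much higher-order unawareness
matters, even in two-player games where aware players share a prior. Our
argument leaves several questions open.
\begin{itemize}
\item Our players are indifferent among their colors. When payoffs are
perturbed, we control only approximate equilibria. We do not know whether
robustness of exact equilibria is decidable for generic games.
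\item The tolerance $\eta$ and the number of actions depend on $M$. Can either
be fixed?
\item Theorem~\ref{thm:main}(a) uses the common prior. It would be interesting
to know what happens when aware players may disagree arbitrarily, or when
awareness changes during play.
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Ab\'ert, M., Y. Glasner, and B. Vir\'ag (2014). Kesten's theorem for
invariant random subgroups. \emph{Duke Math. J. 163}.
\item Bergemann, D., S. Morris, and R. Veiel (2024). A strategic topology on
information structures. arXiv:2411.09149.
\item Bowen, L., M. Chapman, A. Lubotzky, and T. Vidick (2024). The
Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
\item Bowen, L., M. Chapman, and T. Vidick (2025). The Aldous--Lyons conjecture
II: Undecidability. arXiv:2501.00173.
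\item Connes, A. (1976). Classification of injective factors.
\emph{Ann. of Math. 104}.
\item Dekel, E., D. Fudenberg, and S. Morris (2006). Topologies on types.
\emph{Theoretical Economics 1}.
\item Frankel, D., S. Morris, and A. Pauzner (2003). Equilibrium selection in
global games with strategic complementarities. \emph{J. Econ. Theory 108}.
\item Gossner, O. and R. Veiel (2026). Strategic type spaces. arXiv:2606.08297.
\item Haimanko, O. and A. Kajii (2016). Approximate robustness of equilibrium to
incomplete information. \emph{Int. J. Game Theory 45}.
\item Halpern, J. Y. and Y. Moses (1990). Knowledge and common knowledge in a
distributed environment. \emph{J. ACM 37}.
\item Halpern, J. Y. and L. C. R\^ego (2007). Extensive games with possibly
unaware players. arXiv:0704.2014.
\item Ji, Z., A. Natarajan, T. Vidick, J. Wright, and H. Yuen (2020).
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
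\item Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete
information. \emph{Econometrica 65}.
\item Kechris, A., S. Solecki, and S. Todorcevic (1999). Borel chromatic
numbers. \emph{Adv. Math. 141}.
\item Kun, G. (2016). On sofic approximations of Property (T) groups.
arXiv:1606.04471.
\item Morris, S. and T. Ui (2005). Generalized potentials and robust sets of
equilibria. \emph{J. Econ. Theory 124}.
\item Oyama, D. and S. Takahashi (2020). Generalized belief operator and
robustness in binary-action supermodular games. \emph{Econometrica 88}.
\item Powers, R. and E. St{\o}rmer (1970). Free states of the canonical
anticommutation relations. \emph{Comm. Math. Phys. 16}.
\item Rubinstein, A. (1989). The electronic mail game.
\emph{Amer. Econ. Rev. 79}.
\item Ui, T. (2001). Robust equilibria of potential games.
\emph{Econometrica 69}.
\item Vidick, T. (2022). Almost synchronous quantum correlations.
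\emph{J. Math. Phys. 63}.
\item Weinstein, J. and M. Yildiz (2007). Impact of higher-order uncertainty.
\emph{Games Econ. Behav. 60}.
\end{list}}

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rel}]
Take the game of Theorem~\ref{thm:bcv}, discarding inputs that lie on no edge.
Let $\R_0$ contain $xx-1$ for each variable, $xy-yx$ for all
$x,y\in X_q\cup X_{q'}$ with $(q,q')$ an edge, and the polynomial
(\ref{eq:proj}), with denominators cleared, for each rejected pair. Let $X$
consist of the variables and one new symbol $o$. Let $\R$ contain $xx-1$ and
$xo-ox$ for all $x\in X$, together with the relations in $\R_0$ with each
variable $x$ replaced by $xo$. All words have even length.

For (a), take $U_x=Y_x$ and $U_o=1$. For a rejected pair, (\ref{eq:proj}) is a
projection of trace $0$, so it vanishes.

For (b), let $\hat U_x=\mathrm{sign}(U_x)$, where $\mathrm{sign}(0)=1$. Since
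$|\mathrm{sign}(z)-z|\le1-z^2$ on $[-1,1]$, the relation $xx-1$ gives
$\|(\hat U_x-U_x)K^{1/2}\|_\HS^2\le\gamma$, where $\|\cdot\|_\HS$ is the
Hilbert--Schmidt norm. Hence $\|\hat U_xK\hat U_x-K\|_\tr=O(\gamma^{1/2})$.

Let $\Pi_r(K)$ be the spectral projection of $K$ for $(r,\infty)$. For density
operators $K$ and $K'$, the inequalities of Connes [1976, Lemma 1.2.6] and
Powers and St{\o}rmer [1970] state that
\[
\int_0^\infty\|\Pi_r(K)-\Pi_r(K')\|_\HS^2\,dr
\le\|K^{1/2}-K'^{1/2}\|_\HS\,\|K^{1/2}+K'^{1/2}\|_\HS
\le2\|K-K'\|_\tr^{1/2}.
\]
Apply this with $K'=\hat U_xK\hat U_x$, and note that $\int\Pi_r(K)\,dr=K$.
Averaging over $r$, we find a nonzero $\Pi=\Pi_r(K)$ such that
\[
\sum_x\big(\|\hat U_x\Pi-\Pi\hat U_x\|_\HS^2+\|(\hat U_x-U_x)\Pi\|_\HS^2\big)
+\sum_p\|p(U)\Pi\|_\HS^2=O(\gamma^{1/4})\,\tr\,\Pi.
\]
Call an operator \emph{small} if its Hilbert--Schmidt norm is
$O(\gamma^{1/8})(\tr\,\Pi)^{1/2}$. Then $(1-\Pi)U_x\Pi$ is small. By
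telescoping, the operators $T_x=\Pi U_x\Pi$ on the range of $\Pi$ make $p(T)$
small for all $p\in\R$. So the self-adjoint contractions
$Y_x=(T_xT_o+T_oT_x)/2$ make $p(Y)$ small for all $p\in\R_0$.

We now correct the $Y_x$ for $x\in X_q$ one at a time. Average the conjugates of
$Y_x$ by all products of the commuting involutions already obtained for $X_q$,
and take the sign of the result. This gives a self-adjoint unitary that commutes
with the earlier ones. The averaging makes a small change because the
commutators are small, and taking the sign makes a small change because
$Y_x^2-1$ is small. We obtain a strategy that is rejected with probability
$O(\gamma^{1/8})$. All the constants are computable, so we can choose $\gamma$
to make this less than $1/2$. Then $M$ halts.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:br}]
The label and the forecasts enter the payoff through separate terms. The
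expected loss from the forecast $z$ of $\phi$ is $\lambda(z-\E\phi)^2$ plus a
constant, and some available forecast is within $\delta/2$ of $\E\phi$. Thus
$(a[\phi]-\E\phi)^2\le\delta^2/4+\zeta/\lambda<\delta^2$. Similarly, the label
loses at most $\zeta/\lambda<\delta$ in score. The remaining claims hold because
the expected payoff of each active action is within $1/20$ of
$\Pr(H_J)-1/10$, and $\zeta<1/100$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(b)]
Take a solution as in Lemma~\ref{lem:rel}(a), and tensor each $U_x$ with
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Since all words in
$\R$ have even length, this is still a solution. Write it as
$U_xh(\omega)=s_x(\omega)h(\pi_x\omega)$, where the $\pi_x$ are involutions of a
finite set $\Omega$ and $s_x\circ\pi_x=s_x$. The graph with edges
$\{\omega,\pi_x\omega\}$ is bipartite.

Name the points of $\Omega$ greedily, so that distinct points at distance at
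most $2d$ have different names. Let $\ell_\omega$ assign to $u$ the name of the
column that contains the nonzero entry in row $\omega$ of $U_u$, and the sign of
that entry. Since $p(U)=0$, this is a label. If $\omega'$ equals or is adjacent
to $\omega$, then
\begin{equation}\label{eq:kinds}
X(\ell_\omega,\ell_{\omega'})=\{x:\pi_x\omega=\omega'\}.
\end{equation}

\emph{The model.} The types of player $i$ are the triples $(i,\omega,\tau)$ with
$\omega\in\Omega$ and $-2\le\tau\le N+1$. We call $\tau$ the \emph{position}.
The prior probability of $((1,\omega,\tau),(2,\omega',\tau'))$ is proportional
to
\[
\begin{cases}
0.51&\text{if $\omega'=\omega$ and $\tau'=\tau$,}\\
0.24&\text{if $\omega'=\omega$ and $\tau'\in\{\tau-1,\tau-2\}$,}\\
\rho\,|\{x:\pi_x\omega=\omega'\}|&\text{if $\omega'\ne\omega$ and $\tau'=\tau$,}
\end{cases}
\]
and is $0$ otherwise. Types with $0\le\tau<N$ are normal. For each of them these
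numbers sum to 1, so they are her beliefs.

The other types are \emph{seeds}. A seed $(i,\omega,\tau)$ is aware only of the
runs in which she plays the following certified action. Its label is
$\ell_\omega$ and its color is zero. Its forecasts of $\st{first}_\ell$ and
$\st{second}_\ell$ are $\mathbf 1[\ell=\ell_\omega]$, its $\st{kind}$ forecasts
are as close as possible to $\rho$, its $\st{reach}$ forecasts are $1$, and its
other forecasts are $0$. She believes that the game consists of just these runs,
and that both players in that game share this view. This defines a finite
objective game. For the elaboration, we instead pay each seed $1$ for this
action and $0$ for any other.

A step changes the position by at most 2, so types with $2k\le\tau<N-2k$ have
order $k$. For large $N$, both players therefore have order $k$ with probability
at least $1-\epsilon$.

\emph{Removing bad actions.} Consider a profile in which every type gets within
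$\eta$ of her best available payoff. From each type's mixed action, remove the
actions that lose more than $\sqrt\eta$, and renormalize. The removed actions
have probability at most $\sqrt\eta\le0.01$. Each expected payoff changes by at
most $2\sqrt\eta$, so each remaining action is within $5\sqrt\eta=\zeta$ of a
best response to the new profile. Thus Lemma~\ref{lem:br} applies to the normal
types.

Say that a type has a property if all of its remaining actions do. Call
$(i,\omega,\tau)$ \emph{correct} if it is active with label $\ell_\omega$. It
suffices to show that all types are correct and certified. The seeds are.
Suppose that $0\le\tau<N$ and that all types at positions below $\tau$ are. We
prove the same for position $\tau$ in four steps.

\emph{Activity.} Each type at position $\tau+j$ is joined to a type at position
$\tau-1$ by a path of at most $2j+2$ steps, along which each normal type gives
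the next type probability at least $0.24$. By Lemma~\ref{lem:br} and induction,
a type at distance $r\le J$ along such a path is in $H_r$. So all types at
positions up to $\tau+2L+4d+2$ are active.

\emph{Labels.} We show by induction on $\tau'\le\tau+2L+4d$ that the types at
position $\tau'$ are correct. Consider a normal type $(1,\omega,\tau')$. All
types within two steps of it are active. By Lemma~\ref{lem:br}(a), the expected
score of $\ell$ is within $2\delta$ of the probability that a three-step walk,
stopped if it reaches a seed, ends at an action with label $\ell$.

Suppose that all three steps preserve $\omega$, and change the position by $-D$,
$D'$, and $-D''$, where $D-D'+D''\ge1$. Then the stopped walk ends at the label
$\ell_\omega$. Summing over $D'=0,1,2$, this event has probability
\[
0.51(0.99^2-0.51^2)+0.24(0.99^2-0.51^2-2\cdot0.51\cdot0.24)+3\cdot0.24^3
=0.52272.
\]
So $\ell_\omega$ scores more than $0.52-2\delta$, every other label scores less
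than $0.48+2\delta$, and the type is correct. For $(2,\omega,\tau')$, the label
$\ell_\omega$ then scores at least $0.51$ and every other label at most $0.49$.
So this type is correct too.

\emph{Validity.} Consider a normal type at position at most $\tau+2L$. All types
within $2d$ steps of it are correct. By (\ref{eq:kinds}), the expectation of
$\st{kind}_{\ell_\omega,x}$ is $\rho$, so the forecast is within $\delta$ of
$\rho$.

Also by (\ref{eq:kinds}), a walk from this type that spells a word follows the
corresponding involutions and does not change position. So F1 never holds. If
the end names agree, the walk returns to $\omega$. Its length is then even, so
it returns to the same type. The color forecasts at its two ends are within
$\delta$ of the same expectations, so F2 does not hold either. By backward
induction in S4, the forecast of $\st{fault}_{(e)}$ is at most $2d\delta$. Thus
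the type is valid.

\emph{Certification.} All types within $L$ steps of a type at position $\tau$
are valid. So its forecast of $\st{reach}_L$ is at least the probability that an
$L$-step walk meets a seed or ends below $\tau$, minus $L\delta$. On an
unbounded line, the displacement after an even number of steps is symmetric. It
is $0$ with probability at most $0.52$, the largest probability of any one-step
displacement. So the forecast is at least $0.24-L\delta\ge1/5$, and the type is
certified.

This completes the induction. Letting $N\to\infty$ gives
$\Eff_k(\epsilon,\eta)\ge0.99$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:exist}]
The set of colorings is compact in the product topology, and $\Sep$ is
continuous by bounded convergence. Given a maximizer $\xi$, restrict each normal
type $t$ to draw her color bits with probabilities $\xi_i(t)$, independently of
each other and of the rest of her action. Each type now has a compact convex set
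of strategies. Her conditional payoff is linear in her own strategy and
continuous in the profile. The Kakutani--Fan--Glicksberg theorem gives an
equilibrium of the restricted game. Since a normal type's color does not affect
her payoff, it is an equilibrium of the environment.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sat}]
Let $Z_k^i=\max_{j\ne i}\Delta_k(\xi_j)$. At most one $i$ has $Z_k^i<Z_k$, so
$\sum_i(Z_k-Z_k^i)\le1$. Choose $i$ with
$\sum_k\E_I[Z_k-Z^i_k]\le2d/n=2d\alpha$.

Define $\xi'$ by replacing $\xi_i(t)$ with the average of
$g+\xi_i\mathbf 1_{I^c}$ over the actions of $t$, weighted by their
probabilities. Then $B\xi'_i=B(g+\xi_i\mathbf 1_{I^c})$, so
\[
|B\xi'_i-B\xi_i|\le B\mathbf 1_I
\quad\text{and}\quad
|B\xi'_i-Bg|\le B\mathbf 1_{I^c}.
\]
Writing $Z'_k$ for the value of $Z_k$ under $\xi'$, we get
\begin{align*}
Z_k'&\ge Z_k-B\mathbf 1_I(V_0)-B\mathbf 1_I(V_k),\\
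Z_k'&\ge Z^i_k+(\Delta_k(g)-Z_k)_+-B\mathbf 1_{I^c}(V_0)-B\mathbf 1_{I^c}(V_k).
\end{align*}
Use the first bound when $V_0\notin I$ and the second when $V_0\in I$. The
expectation of each subtracted term, on the relevant event, is at most the
probability that the walk crosses the boundary of $I$ within $k+1$ steps. By
stationarity and reversibility, this is $O(\alpha)m(I)$. Therefore
\[
0\ge\Sep(\xi')-\Sep(\xi)
\ge m(I)\Big(\sum_k\E_I[(\Delta_k(g)-Z_k)_+]-O(\alpha)\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:haar}]
Write $\|\cdot\|$ for the $L^1$ norm. For $f,g:I\to[-1,1]$, we clearly have
\begin{equation}\label{eq:osc1}
\osc(fg)\le\osc(f)+\osc(g),\qquad\|A_y^2f-f\|\le\osc(f).
\end{equation}
In a $yy$-walk, $v_0$ and $v_2$ are independent given $v_1$, each with law
$A_y(v_1,\cdot)$. So $\E|f(v_2)-A_yf(v_1)|\le\osc(f)$. It follows that
\begin{equation}\label{eq:osc2}
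\|A_y(fg)-(A_yf)(A_yg)\|\le\osc(f),\qquad
\big\|1-|A_yf|\big\|\le\osc(f)\ \text{ if $f$ is $\pm1$-valued}.
\end{equation}
For $h:I\to[-1,1]$, let $[h]=\mathrm{sign}(h-r)$, where $r$ is uniform on
$[-1,1]$. Integrating over $r$ gives
\begin{equation}\label{eq:round}
\E\,\osc([h])=\osc(h),\qquad
\E\|[h]-h\|=\|1-h^2\|\le2\big\|1-|h|\big\|.
\end{equation}

Fix $y\in X$ and let $R=\lceil\beta^{-1/2}\rceil$. Given a distribution $\nu$ on
$\{\pm1\}^I$, draw independently, for each $x$, a uniform bit $b_x$, a uniform
$R_x\in\{1,\ldots,R\}$, and functions $f_{x,1},\ldots,f_{x,R}$ with law $\nu$.
Let
\[
F=\prod_{x\in X}\Big(s_x^{b_x}\prod_{j\le R_x}A_xf_{x,j}\Big).
\]
The law of $[A_y^2F]$ is a polynomial function of $\nu$. By Brouwer's theorem,
there is a $\nu$ for which this law is $\nu$ itself. Fix such a $\nu$, and let
$f$ and $f'$ be independent with law $\nu$.

By the hypothesis and (\ref{eq:round}), $\E\,\osc(f)\le\beta$. Each factor of
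$F$ has $\osc$ at most $\beta$; for $s_x$ this is because $s_x=A_xs_x$. So
(\ref{eq:osc1}) gives $\|A_y^2F-F\|=O(R\beta)$, and (\ref{eq:osc2}) gives
$\E\|1-|F|\|=O(R\beta)$. Using (\ref{eq:round}) again,
\[
\E\big\|[A_y^2F]-F\big\|=O(R\beta)=O(\beta^{1/2}).
\]

For random functions, write $g\approx g'$ if their laws have a coupling with
$\E\|g-g'\|=O(\beta^{1/2})$. This relation can be chained a bounded number of
times. It is preserved by applying $A_x$, and by multiplying by an independent
function with values in $[-1,1]$. We have just shown that $f\approx F$.

Multiplying $F$ by $s_x$ does not change its law. Multiplying $F$ by an
independent copy of $A_xf$ amounts to increasing $R_x$ by one, which changes its
law by at most $1/R$ in total variation. Hence
\[
f\approx s_xf\quad\text{and}\quad f\approx f\cdot A_xf'.
\]
Apply $A_x$ to the second relation, and use (\ref{eq:osc2}) and then
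(\ref{eq:osc1}):
\[
A_xf\approx A_x(f\cdot A_xf')\approx(A_xf)(A_x^2f')\approx(A_xf)\,f'\approx f'.
\]
The last step is the second relation with $f$ and $f'$ exchanged. Since $f'$ and
$f$ have the same law, $U_xf=s_xA_xf\approx s_xf\approx f$. In addition, by the
hypothesis applied to $g=A_yf$,
\[
\E\|p(U)f\|\le\E\|p(U)A_y^2f\|+O(\E\|f-A_y^2f\|)=O(\beta).
\]

Let $K=\E[f\otimes f]$, where $f\otimes f$ is the operator
$g\mapsto\langle f,g\rangle f$ on $L^2(I)$. This is a density operator, and
$U_xKU_x=\E[U_xf\otimes U_xf]$. For functions with values in $[-1,1]$,
\[
\|g\otimes g-g'\otimes g'\|_\tr\le2\|g-g'\|_{L^2}\le2(2\|g-g'\|)^{1/2}.
\]
So $\|U_xKU_x-K\|_\tr=O(\beta^{1/4})$. Finally, $p(U)f$ is bounded by a
constant, so $\tr(p(U)Kp(U)^*)=\E\|p(U)f\|_{L^2}^2=O(\beta)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:expand}]
Suppose that $I$ is an almost closed set of valid vertices of normal types. Give
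$I$ the probability $m(\cdot\mid I)$. Write $\ell_v$ for the label of $v$, and
let $s_x(v)=s_x(\ell_v)$. We verify the hypotheses of Lemma~\ref{lem:haar} with
$\beta=O(\alpha)$. Recall that $\delta\le\alpha$.

\emph{The operators.} For $v\in I$ and $g:I\to\mathbb R$, let
\[
A^0_xg(v)=\frac{\E[\kappa_x(\ell_v,\ell_{V_1})g(V_1);\ V_1\in I\mid V_0=v]}
{\rho+2\delta},
\qquad A_xg=A_x^0g+(1-A^0_x1)\,g.
\]
By validity and Lemma~\ref{lem:br}(a), the expectation of
$\st{kind}_{\ell_v,x}$ at $v$ is within $2\delta$ of $\rho$. So $A^0_x1\le1$
and, since $I$ is almost closed, $\|1-A^0_x1\|_{L^1}=O(\alpha)$. Thus $A_x$ is a
Markov operator; we call its second term a \emph{holding step}. It is
self-adjoint, since the chain is reversible and $\kappa_x$ is symmetric. It
commutes with $s_x$ by the definition of $X(\ell,\ell')$.

\emph{Faults are rare.} Fix $V_0\in I$. By backward induction in S4, using
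Lemma~\ref{lem:br}(a) at each vertex of $I$, the probability that some
$V_0,\ldots,V_k$ with $k\le2d$ lies in $I$ and is faulty exceeds the forecast of
$\st{fault}_{(e)}$ at $V_0$ by at most $2d\delta$. By validity, this probability
is at most $4d\delta$.

\emph{Loops.} Call $V_0,\ldots,V_k$ a \emph{loop} if it lies in $I$, spells a
word, is not faulty, and has the same name at both ends. By F2, its ends have
the same label, and their color forecasts differ by at most $2\delta$.

At a vertex $v\in I$, the expectation of $\st{color}_i$ differs from $B\xi_i(v)$
by at most the probability that the next vertex is idle or not normal. This is
at most $B\mathbf 1_{I^c}(v)$. So on a loop,
\[
Z_k\le4\delta+B\mathbf 1_{I^c}(V_0)+B\mathbf 1_{I^c}(V_k).
\]
With Lemma~\ref{lem:sat}, this gives $\E_I[\Delta_k(g);\text{ loop}]=O(\alpha)$
for all $g:I\to[0,1]$, extended by zero outside $I$. Splitting $g$ into positive
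and negative parts, the same holds for $g:I\to[-1,1]$. Now
\[
A^0_xg(v)=\frac1{\rho+2\delta}\sum_{\ell'}\kappa_x(\ell_v,\ell')\,
B(g\mathbf 1_{\ell'})(v),
\]
where $\mathbf 1_{\ell'}$ is the indicator of having label $\ell'$. The
coefficients agree at the two ends of a loop, and the number of labels does not
depend on $\alpha$. Also $|A_xg-A_x^0g|\le1-A^0_x1$. So, for $h=A_xg$,
\begin{equation}\label{eq:loop}
\E_I[\,|h(V_0)-h(V_k)|;\text{ loop}\,]=O(\alpha).
\end{equation}

\emph{Walks along words.} Let $u$ have length $k$, where $1\le k\le2d$. A
$u$-walk takes a holding step with probability $O(\alpha)$. On the event that it
does not, it spells $u$, and its law is at most $\rho^{-k}$ times the law of
$V_0,\ldots,V_k$ given $V_0\in I$. So, except with probability $O(\alpha)$, a
$u$-walk spells $u$ and is not faulty. By (\ref{eq:loop}), it also satisfies
\begin{equation}\label{eq:walk}
\E[\,|h(v_0)-h(v_k)|;\text{ $v_0$ and $v_k$ have the same name}\,]=O(\alpha).
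\end{equation}

Applying (\ref{eq:cancel}) to $yy-1$ shows that $\ell(yy)$ is the name of
$\ell$. By F1, the ends of a $yy$-walk have the same name except with
probability $O(\alpha)$. So (\ref{eq:walk}) gives $\osc(h)=O(\alpha)$.

Now fix $p\in\R$. From a common random start $v$, run an independent $u$-walk
for each word $u$ in $p$. Let $v^u$ be its endpoint, and let $S_u$ be the
product of the signs $s_{x_j}(v_{j-1})$ along it. Then
\[
p(U)h(v)=\E\Big[\sum_up_uS_uh(v^u)\ \Big|\ v\Big].
\]
By F1, except with probability $O(\alpha)$, each $v^u$ has the name $\ell_v(u)$
and $S_u=s_u(\ell_v)$. Group the words by the name $\ell_v(u)$. By
(\ref{eq:cancel}), the coefficients $p_uS_u$ in each group then sum to zero. So
the absolute value of the sum is at most a constant times the sum of
$|h(v^u)-h(v^{u'})|$ over pairs of endpoints with the same name. Since the
operators are self-adjoint, the reversed $u$-walk followed by the $u'$-walk is
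itself a walk along a word of length at most $2d$. So (\ref{eq:walk}) gives
$\|p(U)h\|_{L^1}=O(\alpha)$.

Lemma~\ref{lem:haar} now yields a density operator on the finite-dimensional
space $L^2(I)$ for which both errors are $O(\alpha^{1/4})$. The constants are
computable, so we can choose $n$ to make both errors at most $\gamma$. By
Lemma~\ref{lem:rel}(b), $M$ halts.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(a)]
Take the equilibrium of Lemma~\ref{lem:exist}. Let $W$ be the set of valid
vertices of normal types, and let $B_W=\mathbf 1_WB\mathbf 1_W$, acting on
$L^2(m)$. We bound its norm by the usual proof of Cheeger's inequality. Let
$f\ge0$ have finite support in $W$ and norm 1. Applying
Proposition~\ref{prop:expand} to the level sets of $f^2$, and then the
Cauchy--Schwarz inequality, we get
\[
2\alpha\le\E|f(V_0)^2-f(V_1)^2|\le2\sqrt{1-\langle f,Bf\rangle^2}.
\]
Since $B_W$ is self-adjoint and preserves positivity, $\|B_W\|^2\le1-\alpha^2$.
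Hence $\|B_W\|^L\le1/20$.

Let $C_k$ be the set of certified vertices whose types have order $k$. Fix
$k\ge1$, and let $Q$ be the event that one of $V_1,\ldots,V_L$ has a type that
does not have order $k$. For $v\in C_k$, applying Lemma~\ref{lem:br}(a)
repeatedly to S5 gives
\[
1/5\le L\delta+B_W^L\mathbf 1_{C_k}(v)+\Pr(Q\mid V_0=v).
\]
Integrating over $C_k$, and using $L\delta\le1/20$ and $\|B_W\|^L\le1/20$, we
get
\begin{equation}\label{eq:decay}
m(C_k)\le10\Pr(V_0\in C_k\text{ and }Q).
\end{equation}
The types that are not normal have mass at most $\epsilon$, so
$m(C_1)\le10L\epsilon$ and $m(C_0)\le(10L+1)\epsilon$. Moreover, $Q$ cannot
occur if $V_0\in C_{k+L}$. So (\ref{eq:decay}) gives
$m(C_k)\le10(m(C_k)-m(C_{k+L}))$, that is, $m(C_{k+L})\le0.9\,m(C_k)$. Taking
$\theta=1-1/(10L)$, we have $m(C_k)\le c_0\theta^k\epsilon$ for all $k\ge0$,
with $c_0$ computable.

It remains to count the active vertices that are not certified. Let $H_{J+1}$ be
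the set of all active actions. Let $\mu_j(k)$ be the mass of the vertices whose
action is in $H_j$ and whose type has order $k$. By Lemma~\ref{lem:br}(a), a
normal type that plays an action in $H_j\setminus H_{j-1}$ gives $H_{j-1}$
probability at least $1/25$. By stationarity,
\[
\mu_j(k+1)\le\mu_{j-1}(k+1)+25\mu_{j-1}(k)\le26\mu_{j-1}(k),
\qquad\mu_j(0)\le\epsilon+\mu_j(1).
\]
By induction on $j$, $\mu_j(k)\le c_j\theta^k\epsilon$ with $c_j$ computable.
Since $\dev_k\le2\mu_{J+1}(k)$, the result follows.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor:approx}--\ref{cor:re}]
Take $\epsilon=1/(100c)$. The effect is nonincreasing in the tolerance. So both
$\Eff_k(\epsilon,0)$ and $\Eff_k(\epsilon,\eta)$ are at most $0.01$ if $M$ does
not halt, and at least $0.99$ if it does. An approximation to within $0.48$
would decide which. Changing payoffs by at most $\eta/4$ changes each type's
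loss by at most $\eta/2$. Part (a) of the theorem holds for any fixed behavior
of the unaware types, and in part (b) they have no choice to make. This proves
Corollary~\ref{cor:approx}.

Up to renaming, there are finitely many forms of objective game with a given
number of histories. For each form, the existence of probabilities for nature
that give perturbation at most $\epsilon$ and overturn $a^*$ is a first-order
statement about the reals. It is decidable by Tarski's theorem. With
$\epsilon=1/(100c)$, a computable bound would thus decide whether $M$ halts.
This proves Corollary~\ref{cor:size}.

By Theorem~\ref{thm:main}, $a^*$ is robust in $\Gamma_M$ iff $M$ does not halt,
and the set of such machines is not recursively enumerable. For the last claim
of Corollary~\ref{cor:re}, let $M$ search for a contradiction in ZFC, and apply
G\"odel's second incompleteness theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:borel}]
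A \emph{measurable solution} of $\R$ consists of measure-preserving involutions
$\pi_x$ of a standard probability space $\Omega$ and Borel signs
$s_x=s_x\circ\pi_x$, such that the operators $U_xh=s_x\cdot(h\circ\pi_x)$
satisfy $\R$. Let $x$ act on $\Omega\times\{\pm1\}$ by
$(\omega,z)\mapsto(\pi_x\omega,s_x(\omega)z)$, and let a new generator $\iota$
change the sign of $z$. In this way, measurable solutions correspond to
probability-preserving actions of the free group on $X\cup\{\iota\}$ in which,
almost everywhere, the generators are involutions, $\iota$ is central and has no
fixed point, and the terms of each relation cancel. (To go back, take a Borel
fundamental domain for $\iota$.) Whether these conditions hold at a point
depends only on which of finitely many words fix that point.

Such a condition is a \emph{subgroup test}. Bowen et al.\ [2024] show that the
maximum probability of passing a subgroup test, over conjugation-invariant
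random subgroups, can be computably approximated from above. Every such random
subgroup is the stabilizer of a random point in a probability-preserving action
[Ab\'ert, Glasner, and Vir\'ag 2014]. So the set of machines for which $\R$ has
no measurable solution is recursively enumerable. By Lemma~\ref{lem:rel}(a), it
contains only machines that do not halt, so it cannot contain all of them.

Take a machine $M$ that does not halt but has a measurable solution. Then $a^*$
is robust in $\Gamma_M$. Carry out the construction in the proof of
Theorem~\ref{thm:main}(b) with this solution. Names can be chosen measurably,
because a Borel graph of maximum degree $D$ has a Borel coloring with $D+1$
colors [Kechris, Solecki, and Todorcevic 1999]. The induction in that proof does
not use the finiteness of $\Omega$. So, after an invariant null set is
discarded, every type is active in any given equilibrium.

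Finally, a measurable equilibrium exists. Let each normal type use the correct
label and color zero. Let her forecast $1$ for the $\st{reach}$ and $\st{near}$
statistics, $0$ for the $\st{color}$ and $\st{fault}$ statistics, and the
smallest best forecast for the $\st{kind}$, $\st{first}$, and $\st{second}$
statistics, in that order. All types are then certified and all forecasts are
optimal. Activity is optimal by Lemma~\ref{lem:br}(b), and the labels are
optimal by the computation in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\end{document}
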